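\documentclass{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\be}{\bm{e}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bG}{\bm{\Gamma}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\top}}

\begin{document}
\title{On the Iteration Complexity of Epanechnikov Mean Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Epanechnikov Mean Shift finds the modes of a kernel density estimate by repeatedly moving a ball to the mean of the data points inside it. Huang, Fu and Sidiropoulos showed that, with a rule for handling ties, it stops at an exact local maximum after finitely many iterations. Their bound, however, involves a data-dependent gap that can be arbitrarily small. In this work, we replace the tie rule with an equally simple safeguard, and show that a strict local maximum is then reached within $M^2$ iterations, for \emph{any} $M$ points, dimension and bandwidth. We also show that this order is \emph{optimal}. There are data sets in dimension $O(\log\log M)$ on which every method that works by admitting and discarding misplaced points, in any order and any number at a time, needs $\Omega(M^2)$ iterations. Finally, we give a deterministic variant that avoids scanning the whole data set at each iteration, and finds an exact mode in $\R^d$ with $O(d^{5/2}M^2\log M)$ arithmetic operations in total.
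\end{abstract}

\section{Introduction}

A natural way to cluster a data set $\{\x_m\}_{m=1}^M\subseteq\R^d$ is to estimate its density and to group together the points that climb to the same mode. Mean Shift~\cite{FH,Cheng,CM02} is the standard method of this kind. With the Epanechnikov kernel it is particularly simple: the current point is replaced by the average of the data within distance $w$ of it. Unlike its smooth relatives, this version can arrive at a mode exactly, so it makes sense to ask how many iterations that takes.

Several works have established that the number is finite. Comaniciu and Meer~\cite{CM99} showed that the iterates eventually stop moving. Huang, Fu and Sidiropoulos~\cite{HFS} pointed out that they may stop at a point that is not a mode, added a rule for data lying exactly on the boundary of the window, and proved that the modified iterates terminate at a local maximum. Their bound is inversely proportional to the smallest squared distance between the means of two windows, which has no lower bound in terms of $M$, $d$ and $w$. Counting the possible windows instead gives $\min(2^M,M^{O(d)})$. Later work extended finite termination to other distances~\cite{RB}, and obtained asymptotic rates for smooth kernels~\cite{YT20,YT24}. Algorithms with running-time guarantees exist for the different task of approximating the highest value of a Gaussian estimate~\cite{LLMPT}. We know of no published worst-case bound for reaching an exact Epanechnikov mode that is polynomial in both $M$ and $d$.

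The main contribution of this paper is to replace ``finite'' in the theorem of~\cite{HFS} by a bound of optimal order. As in~\cite{HFS}, the result concerns slightly modified iterates. Let $N\le M$ be the largest number of data points in an open ball of radius $w$. We first show that, if a single point is admitted or discarded whenever the usual step is very short, a strict local maximum is reached within $N^2$ iterations (Theorem~\ref{thm:upper}). We then construct data sets on which, for $\Omega(M^2)$ consecutive iterations, exactly one point is on the wrong side of the window (Theorem~\ref{thm:lower}). No rule for choosing which points to update can help on these data sets, so the best possible worst case is $\Theta(M^2)$. Lastly, we reduce the total work from $O(dMN^2)$ to $O(d^{5/2}MN\log M)$ operations (Theorem~\ref{thm:cost}).

The upper bound has a short proof, based on the single-point update of Hartigan's $K$-means method~\cite{Hartigan}. Telgarsky and Vattani~\cite{TV} showed that this update keeps the data away from the cluster boundaries, and alternating it with batch steps is a known heuristic~\cite{DGK}. For $K$-means it can take exponentially many steps~\cite{MvR}; it is the fixed radius of the window that makes it fast here. Most of our effort goes into the lower bound. Its nested structure follows a tradition in local search~\cite{KM,MT,KV}, and is also inspired by Nesterov's Chebyshev--Rosenbrock functions~\cite{GO}. The new difficulty is that the points are unweighted and only a constant factor may be lost over the entire recursion.

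\subsection{Illustrative Example}

Four points in the plane show why the usual step is hard to analyze. Take $w=1$, a small $\varepsilon>0$, and the data
\[
(-\varepsilon,0),\qquad(\varepsilon,0),\qquad(\varepsilon,\sqrt{1-2\varepsilon^2}),\qquad(\varepsilon,-\sqrt{1-2\varepsilon^2}).
\]
Mean Shift decreases the loss $\sum_m\min(\|\z-\x_m\|^2,1)$. Started at the first point, it visits $(-\varepsilon,0)$, $(0,0)$ and $(\varepsilon/2,0)$, with losses $2+4\varepsilon^2$, $2$ and $2-\varepsilon^2$. The last two data points enter the window together and their pulls nearly cancel, so the progress is arbitrarily small. Admitting only one of them would have brought the loss down to about $5/3$. A single point near the boundary has nothing to cancel against, and our safeguard exploits this.

\section{Background: Windows and Corrections}

\subsection{The Loss Function}

The Epanechnikov density estimate with bandwidth $w$ is proportional to $\sum_m[w^2-\|\z-\x_m\|^2]_+$. Following~\cite{HFS}, we study its local maxima as the local minima of
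\[
f(\z)=\sum_{m=1}^M\min(\|\z-\x_m\|^2,w^2).
\]
Repeated data points are allowed. The \emph{window} at $\z$ is $\cI(\z)=\{i:\|\x_i-\z\|<w\}$, and $N=\max_{\z}|\cI(\z)|$. For a non-empty index set $\cS$, let $\bmu(\cS)$ be the mean of $\{\x_i\}_{i\in\cS}$. The plain Mean Shift step is $\z\leftarrow\bmu(\cI(\z))$, started at a data point. Notice that
\begin{equation}\label{eq:range}
f(\x_m)\le(M-1)w^2\quad\text{and}\quad f(\z)\ge(M-N)w^2\quad\text{for all }m\text{ and }\z .
\end{equation}

\subsection{Corrective Methods}

Mean Shift can be viewed as maintaining a set $\cS$ and repairing it until it agrees with the window at its own mean. We fix a tolerance $\eta\in[0,1/2]$. The basic case is $\eta=0$; a positive value removes any reliance on exact ties.

\begin{definition}\label{def:mis}
Let $\cS$ have $n\ge1$ elements. An index $i$ is \emph{misplaced} for $\cS$ if
\begin{align*}
&i\notin\cS\ \text{ and }\ \|\x_i-\bmu(\cS)\|^2\le(1+\eta/n)w^2,\quad\text{or}\\
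&i\in\cS\ \text{ and }\ \|\x_i-\bmu(\cS)\|^2\ge(1-\eta/n)w^2 .
\end{align*}
A \emph{correction} changes the membership of any non-empty collection of misplaced indices. A \emph{corrective method} starts from $\cS=\cI(\x_m)$ and makes corrections, chosen in any way, until no index is misplaced.
\end{definition}

The plain step replaces $\cS$ by $\cI(\bmu(\cS))$, which is a correction whenever it changes $\cS$. The tie rule of~\cite{HFS}, which admits one boundary point when the mean has stopped moving, is also a correction. The definition further covers online, mini-batch, greedy and randomized updates, in the spirit of incremental EM~\cite{NH}.

\section{Function Analysis}

For a non-empty set $\cS$, define
\[
F(\cS)=\sum_{i\in\cS}\|\x_i-\bmu(\cS)\|^2+(M-|\cS|)w^2 .
\]
The first lemma is the familiar upper bound behind Mean Shift~\cite{FT,HFS}.

\begin{lemma}\label{lem:major}
For all $\z$, $f(\z)\le F(\cS)+|\cS|\,\|\z-\bmu(\cS)\|^2$, with equality if $\cS=\cI(\z)$.
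\end{lemma}
\begin{proof}
The right-hand side equals $\sum_{i\in\cS}\|\z-\x_i\|^2+(M-|\cS|)w^2$. This picks one of the two arguments of each minimum in $f$, and it picks the smaller one if $\cS=\cI(\z)$.
\end{proof}

We write $\cS\triangle\{i\}$ for the set obtained by changing the membership of $i$.

\begin{lemma}\label{lem:single}
If $i$ is misplaced for $\cS$, then $\cS'=\cS\triangle\{i\}$ is non-empty and
\[
F(\cS)-F(\cS')\ge(1-\eta)w^2/|\cS'| .
\]
\end{lemma}
\begin{proof}
Let $n=|\cS|$ and $D=\|\x_i-\bmu(\cS)\|^2$. Adding $\x_i$ raises the sum of squared deviations from the mean by $nD/(n+1)$, and removing it lowers that sum by $nD/(n-1)$. If $i\notin\cS$, then
\[
F(\cS)-F(\cS')=w^2-\frac{nD}{n+1}\ge w^2-\frac{n+\eta}{n+1}w^2=\frac{1-\eta}{n+1}w^2 .
\]
If $i\in\cS$, then $D>0$, so $n\ge2$, and
\[
F(\cS)-F(\cS')=\frac{nD}{n-1}-w^2\ge\frac{n-\eta}{n-1}w^2-w^2=\frac{1-\eta}{n-1}w^2 .\qedhere
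\]
\end{proof}

\begin{proposition}\label{prop:local}
If no index is misplaced for $\cS$, then $\bmu(\cS)$ is a strict local minimum of $f$. It is the unique minimizer of $f$ within distance $\eta w/(3|\cS|)$.
\end{proposition}
\begin{proof}
Let $r=\eta w/(3|\cS|)$. For $t\in[0,1]$ we have $\sqrt{1+t}\ge1+t/3$ and $\sqrt{1-t}\le1-t/3$. Hence the points of $\cS$ are at distance less than $w-r$ from $\bmu(\cS)$, and the others are at distance more than $w+r$. So $\cI(\z)=\cS$ on a ball around $\bmu(\cS)$ of radius strictly greater than $r$. On this ball, Lemma~\ref{lem:major} gives $f(\z)=F(\cS)+|\cS|\,\|\z-\bmu(\cS)\|^2$.
\end{proof}

\section{Convergence in a Quadratic Number of Iterations}

Algorithm~\ref{alg:safe} takes the plain step whenever its length is at least $w/|\cI(\z)|$. Otherwise it also corrects one misplaced index, or stops if there is none. An iteration costs $O(dM)$ operations, as a plain step does.

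\begin{algorithm}[t]
\caption{Safeguarded Epanechnikov Mean Shift iterates}
\label{alg:safe}
\begin{algorithmic}[1]
\REQUIRE data points, $w$, $\eta\in[0,1/2]$, starting index $m$
\STATE $\z\leftarrow\x_m$
\LOOP
\STATE $\cS\leftarrow\cI(\z)$
\IF{$\|\bmu(\cS)-\z\|\ge w/|\cS|$}
\STATE $\z\leftarrow\bmu(\cS)$ \COMMENT{plain step}
\ELSIF{some index $i$ is misplaced for $\cS$}
\STATE $\z\leftarrow\bmu(\cS\triangle\{i\})$ \COMMENT{safeguard step}
\ELSE
\RETURN $\bmu(\cS)$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every data set, dimension and bandwidth, Algorithm~\ref{alg:safe} terminates at a strict local minimum of $f$ within $N^2/(1-\eta)$ iterations. The output is the unique minimizer of $f$ within distance $\eta w/(3N)$. In particular, for $\eta=0$ there are at most $M^2$ iterations.
\end{theorem}
\begin{proof}
Suppose $\cS=\cI(\z)$ has $n\ge1$ elements. By Lemma~\ref{lem:major}, a plain step gives
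\begin{equation}\label{eq:plain}
f(\z)-f(\bmu(\cS))\ge f(\z)-F(\cS)=n\|\z-\bmu(\cS)\|^2\ge w^2/n .
\end{equation}
By Lemmas~\ref{lem:major} and~\ref{lem:single}, a safeguard step with $\cS'=\cS\triangle\{i\}$ gives
\begin{equation}\label{eq:safe}
f(\z)-f(\bmu(\cS'))\ge F(\cS)-F(\cS')\ge(1-\eta)w^2/|\cS'| .
\end{equation}
Thus $f$ stays below $Mw^2$, and the window never becomes empty. Every iteration but the last lowers $f$ by at least $(1-\eta)w^2/(N+1)$. By~\eqref{eq:range} the total decrease is at most $(N-1)w^2$, so there are at most $(N^2-1)/(1-\eta)$ such iterations. Proposition~\ref{prop:local} applies to the output.
\end{proof}

\section{A Matching Lower Bound}

The proof of Theorem~\ref{thm:upper} looks wasteful, since it credits every iteration with the progress made by one point. We now show that no corrective method can do better. We describe a long walk on a grid, give a potential that singles out each of its moves, represent the moves by unit vectors, and use these vectors as data.

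Throughout this section,
\[
b=(1-\eta)/2\in[1/4,1/2],\qquad\theta=1/200,\qquad a=b+\theta .
\]
Fix $k\ge1$, positive integers $q_1,\dots,q_k$, and positive even integers $\ell_1,\dots,\ell_{k+1}$. Put
\begin{gather*}
Y_0=2q_1\cdots q_k,\qquad T_0=2,\\
Y_j=(3\ell_j+2)q_j+6,\qquad T_j=Y_j+q_jT_{j-1}\qquad(1\le j\le k),
\end{gather*}
and $Y=Y_0+\dots+Y_k$. The parameters will be chosen at the end, subject to
\begin{equation}\label{eq:ell}
\ell_j\ge400\sqrt{T_{j-1}}\qquad(1\le j\le k+1).
\end{equation}

\subsection{A Nested Walk}

A \emph{state} is a vector $\y=(y_0,\dots,y_k)$, where $y_j\in\{0,\dots,Y_j\}$ is the position of \emph{level} $j$. The \emph{edge} $e=(j,i)$, $1\le i\le Y_j$, joins positions $i-1$ and $i$ of level $j$. Its \emph{distance} from $\y$ is $i-1-y_j$ if $i>y_j$, and $y_j-i$ otherwise. A \emph{move} crosses one edge at distance zero. We write $\Delta g(i)=g(i)-g(i-1)$. For a function $G$ of the state, $\Delta_eG$ is its value at $y_j=i$ minus its value at $y_j=i-1$, with the other levels held fixed.

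On level $j\ge1$, the positions $3+(3\ell_j+2)g$, $g=0,\dots,q_j$, are \emph{gates}. The two neighbors of each gate are \emph{stops}. Stops are even and differ from $0$ and $Y_j$. Between consecutive gates there is a stretch of $3\ell_j$ edges leading from a stop to a stop, and its middle $\ell_j$ edges form a \emph{ramp}.

The \emph{signal} $\sigma_j(y_j)\in[-1,1]$ equals $-1$ at position $0$. It passes linearly from $\pm1$ to $\mp1$ along each ramp, and is constant across all other edges. We set $\sigma_{k+1}\equiv1$. The \emph{phase} $p_j(y_j)$ of a level $j\ge1$ is $-1$ at position $0$, $+1$ at position $Y_j$, and $0$ elsewhere. For level $0$ we set $p_0=-1,0,1,0$ according as $y_0\equiv0,1,2,3\pmod4$. We omit arguments when they are the current positions.

A \emph{sweep} of level $0$ increases $y_0$ by one, twice. A sweep of level $j\ge1$ moves $y_j$ from one end to the other. Each time it reaches the first stop after a ramp, it pauses while level $j-1$ makes one sweep. \emph{The walk} is one sweep of level $k$, started at $\y=\bm0$. It has $T_k$ moves, of which $Y_0$ are on level $0$.

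Initially $p_{j-1}=\sigma_j=-1$ for $1\le j\le k$. Each ramp reverses a signal, and the ensuing sweep reverses the phase of the level below. By induction along the walk, the following hold whenever level $h$ is about to move.
\begin{itemize}
\item[(W1)] Each level $j>h$ is paused at a stop, its next move in the walk is onto a gate, and $p_{j-1}\ne\sigma_j$.
\item[(W2)] For $1\le j\le h$, the phase $p_{j-1}$ is the value of $\sigma_j$ at the stop that level $j$ reached most recently, or $-1$ if it has reached none. In particular $p_{j-1}\neq0$.
\item[(W3)] Each level $j\ge\max(h,1)$ is sweeping in the direction $\sigma_{j+1}\in\{\pm1\}$. If $h=0$, the next move changes $p_0$ by $\sigma_1\in\{\pm1\}$.
\end{itemize}

We now define the potential. Let $W_0=\theta$ and $\tau_0=\theta p_0$. For $1\le j\le k$, let
\[
W_j=\tfrac12aY_j+q_jW_{j-1},\qquad\tau_j(0)=-W_j,\qquad\Delta\tau_j(i)=a+W_{j-1}|\Delta\sigma_j(i)| .
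\]
The increments of $\tau_j$ are positive and sum to $2W_j$. Hence, for $0\le j\le k$,
\begin{equation}\label{eq:tau}
|\tau_j|\le W_j\le T_j,\qquad\text{and}\qquad\tau_j=W_jp_j\ \text{ if }p_j\ne0 .
\end{equation}
For $1\le j\le k$ define the penalty
\[
P_j=\begin{cases}
0,&y_j\text{ is a stop},\\
\mathbf 1[p_{j-1}\ne\sigma_j],&y_j\text{ is a gate},\\
\mathbf 1[p_{j-1}=0],&\text{otherwise},
\end{cases}
\]
and set
\[
V=by_0+\sum_{j=0}^k\sigma_{j+1}\tau_j,\qquad U=V-2\theta\sum_{j=1}^kP_j .
\]

\begin{lemma}\label{lem:walk}
At every state of the walk except the last:
\begin{enumerate}
\item the next move of the walk increases $U$ by exactly $b+\theta$;
\item every other move increases $U$ by at most $b-\theta$;
\item every edge $e$ at distance $r\ge1$ satisfies $|\Delta_eU|\le b-\theta+r/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $h$ be the level about to move, and let $e=(j,i)$ be at distance $r\ge0$. If $j=0$, then
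\[
\Delta_eV=b+\theta\sigma_1\Delta p_0(i)\in[b-\theta,b+\theta].
\]
If $j\ge1$, then
\[
\Delta_eV=a\sigma_{j+1}+E,\qquad E=W_{j-1}|\Delta\sigma_j(i)|\,\sigma_{j+1}+\Delta\sigma_j(i)\,\tau_{j-1}.
\]
We claim that $|E|\le r/4$. If $e$ is not on a ramp, then $E=0$. If $e$ is on a ramp and $r\ge\ell_j$, then $|E|\le4W_{j-1}/\ell_j\le\ell_j/4$ by~\eqref{eq:ell} and~\eqref{eq:tau}. If $e$ is on a ramp and $r<\ell_j$, then $y_j$ lies strictly between the two stops that flank this ramp, so $j=h$ by (W1) and (W2). By (W3), level $j$ travels in the direction $\sigma_{j+1}$, so the signal at the stop it has left is $-\sigma_{j+1}\operatorname{sign}\Delta\sigma_j(i)$. By (W2) and~\eqref{eq:tau}, $\tau_{j-1}$ is $W_{j-1}$ times this number, and again $E=0$. This proves the claim.

At most two penalties depend on $y_j$, so $|\Delta_eU|\le b+5\theta+r/4$. Since $6\theta\le1/4$, the third statement follows.

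For a move we have $r=0$ and $E=0$, so no move increases $V$ by more than $a$. By (W3), the next move of the walk increases $V$ by exactly $a$. All penalties vanish along the walk, by (W1) and (W2). They also vanish at its last state, where no level is at a gate and no phase is zero. This gives the first statement. It also shows that a move which creates a penalty increases $U$ by at most $a-2\theta=b-\theta$. Any move other than the next one, say on level $j$, is of one of three kinds.
\begin{itemize}
\item $j\ge h$, against the direction of the sweep. Then $V$ increases by at most $-b+\theta\le b-\theta$.
\item $j>h$, in the direction of the sweep. By (W1), this makes $P_j=1$.
\item $j<h$. The move makes $p_j=0$, so it makes $P_{j+1}=1$ unless level $j+1$ is at a stop. In that case (W2) gives $p_j=\sigma_{j+1}$ before the move. The move then changes $V$ by $-a$ if $j\ge1$, and by $\pm b-\theta$ if $j=0$.
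\end{itemize}
In each case the second statement holds.
\end{proof}

\subsection{From Moves to Unit Vectors}

\begin{lemma}\label{lem:vectors}
There are unit vectors $\bv_e\in\R^{6k+4}$, one per edge, and a map $\bs$ from states to $\R^{6k+4}$ with $\Delta_e\bs=\bv_e$, such that
\[
99Y\le\|\bs(\bm0)\|\le110Y+\ell_{k+1}
\]
and the following holds at every state $\y$ of the walk except the last. For $e=(j,i)$, put $\bu_e=\bv_e$ if $i>y_j$, and $\bu_e=-\bv_e$ otherwise. Then
\begin{equation}\label{eq:margin}
\bu_e^\T\bs(\y)+\eta/2\ \begin{cases}=\theta,&\text{if the walk crosses $e$ next},\\ \le-\theta,&\text{otherwise}.\end{cases}
\end{equation}
\end{lemma}
\begin{proof}
Since $2\theta=1/100$, the potential $U$ is the sum of the following $4k+2$ products of two factors:
\begin{gather*}
(10b)\cdot\frac{y_0}{10};\qquad\qquad
\frac{\ell_{j+1}\sigma_{j+1}}{20}\cdot\frac{20\tau_j}{\ell_{j+1}}\quad(0\le j\le k);\\
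\frac{-P_j|_{p_{j-1}=p}}{10}\cdot\frac{\mathbf 1[p_{j-1}=p]}{10}\quad(1\le j\le k,\ p\in\{-1,0,1\}).
\end{gather*}
Each factor is a function of the position of one level, if we assign the constants $10b$ and $\ell_{k+1}\sigma_{k+1}/20$ to an immobile level $k+1$. The two factors of a product belong to different levels. Give each product its own coordinate. Let $\bc_j(y_j)\in\R^{4k+2}$ hold the factors of level $j$ in the coordinates of their products, and zeros elsewhere. Then $U=\sum_{j<j'}\bc_j^\T\bc_{j'}$.

A level $j\le k$ has at most eight factors, and each changes by at most $1/10$ across an edge. This needs checking only for $20\tau_j/\ell_{j+1}$. We have $|\Delta\tau_0|=\theta\le\ell_1/200$, and for $j\ge1$, by~\eqref{eq:ell} and~\eqref{eq:tau},
\[
|\Delta\tau_j|\le1+2T_{j-1}/\ell_j\le2\sqrt{T_j}\le\ell_{j+1}/200 .
\]
Each of these factors is also at most $Y_j/10$ in absolute value; for the multiples of $\sigma_j$ and $\tau_j$, this is because they take both signs. Therefore
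\[
\|\Delta\bc_j(i)\|^2\le0.08,\qquad\|\bc_j(i)\|\le0.3\,Y_j .
\]

We next lift each $\bc_j$, $j\le k$, to a path with unit steps on a sphere. Let $R_0=100Y$, and $R_j=10Y_j$ for $1\le j\le k$. Give each level $j\le k$ two more coordinates, used by no other level, which brings the dimension to $6k+4$. Let $\bG_j(i)$ be $\bc_j(i)$ with $\rho(i)(\cos\psi(i),\sin\psi(i))$ in these two coordinates, where
\[
\rho(i)=\sqrt{R_j^2-\|\bc_j(i)\|^2}\ge0.99R_j,\qquad|\Delta\rho(i)|\le\frac{0.3\cdot0.6\,Y_j}{1.98R_j}\le0.01 .
\]
Set $\psi(0)=0$, and define $\Delta\psi(i)\in(0,\pi)$ by
\[
4\rho(i)\rho(i-1)\sin^2\frac{\Delta\psi(i)}2=1-\|\Delta\bc_j(i)\|^2-(\Delta\rho(i))^2\in[0.91,1].
\]
Then $\|\bG_j(i)\|=R_j$, and $\bv_{(j,i)}=\Delta\bG_j(i)$ is a unit vector. Consequently
\begin{equation}\label{eq:half}
\bv_{(j,i)}^\T\bG_j(i)=1/2,\qquad\bv_{(j,i)}^\T\bG_j(i-1)=-1/2 .
\end{equation}
Since $\Delta\psi\le\pi\sin(\Delta\psi/2)\le1.6/R_j$, all angles $\psi(i)$ lie in $[0,0.16]$. In the polar frame at the angle $(\psi(i)+\psi(i-1))/2$, the planar part of $\bv_{(j,i)}$ has radial component at most $0.01$ in absolute value, and tangential component
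\[
(\rho(i)+\rho(i-1))\sin(\Delta\psi(i)/2)\ge\sqrt{0.91}>0.95 .
\]
Its component along the second axis of the plane is thus at least $0.95\cos(0.16)-0.01>\cos(\pi/6)$. Hence any two vectors $\bv_{(j,i)}$ of the same level have inner product at least $1/2$. Together with~\eqref{eq:half}, this shows that an edge $e=(j,i)$ at distance $r$ satisfies
\begin{equation}\label{eq:own}
\bu_e^\T\bG_j(y_j)\le-(1+r)/2,\qquad\text{with equality if }r=0 .
\end{equation}

Finally, let $\bs(\y)=\bc_{k+1}+\sum_{j=0}^k\bG_j(y_j)$. The plane of level $0$ gives $\|\bs(\bm0)\|\ge0.99R_0$, and the triangle inequality gives the upper bound. The inner products of distinct summands of $\bs$ add up to $U$, so
\[
\bv_e^\T\bs(\y)=\Delta_eU+\bv_e^\T\bG_j(y_j).
\]
Since $b-1/2=-\eta/2$, Lemma~\ref{lem:walk} and~\eqref{eq:own} now give~\eqref{eq:margin}.
\end{proof}

\subsection{From Unit Vectors to Data}

The vector $\bs$ will be the sum of the points in the current set. Condition~\eqref{eq:margin} concerns half-spaces, whereas windows are balls. The two agree on unit vectors provided that the mean keeps a nearly constant norm. As $\|\bs\|$ grows along the walk, the set must therefore grow in proportion. This is the purpose of level $0$, which only moves forward and so serves as a clock.

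\begin{proposition}\label{prop:data}
Let $w^2=1+1/1600$ and $T=T_k$. There are at most $4500(Y+\ell_{k+1})$ data points in $\R^{6k+4}$, and index sets $\cS_0,\dots,\cS_T$, with the following properties. The mean $\bmu(\cS_0)$ is a data point. For each $t<T$, exactly one index is misplaced for $\cS_t$, and correcting it gives $\cS_{t+1}$. If $\eta=0$, then $\bmu(\cS_t)$ is not a local minimum of $f$ for any $t<T$.
\end{proposition}
\begin{proof}
Let $\bs_t$ be the value of $\bs$ after $t$ moves of the walk, and let $n_0=\lceil40\|\bs_0\|\rceil\ge3960Y$.

\emph{The data.} For each edge $e=(j,i)$ we take the data point $\x_e=\epsilon_e\bv_e$, with a sign $\epsilon_e$ specified below. At time $t$, we put $e\in\cS_t$ if either $\epsilon_e=1$ and $i\le y_j$, or $\epsilon_e=-1$ and $i>y_j$. Thus a move changes the membership of just the edge it crosses, and
\begin{equation}\label{eq:sign}
\bu_e=\x_e\ \text{ if }e\notin\cS_t,\qquad\bu_e=-\x_e\ \text{ if }e\in\cS_t .
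\end{equation}
We also add \emph{anchors}, which belong to every $\cS_t$, in such number that $|\cS_0|=n_0$. One anchor is placed at $\bs_0/n_0$. The others, of which there are at least $n_0-Y-1\ge n_0/2$, share one location, chosen so that the points of $\cS_0$ sum to $\bs_0$. This location has norm at most $2(\|\bs_0\|+Y+1)/n_0<0.1$. The points of $\cS_t$ then sum to $\bs_t$ for all $t$. The total number of points is at most $n_0+Y\le4500(Y+\ell_{k+1})$.

\emph{The signs.} For $j\ge1$, let $\epsilon_{(j,i)}=(-1)^{i-1}$. Ends and stops are even, so at most one level $j\ge1$ is at an odd position at any time. Hence $n_t=|\cS_t|$ satisfies
\[
n_t-n_0-\sum_{i\le y_0}\epsilon_{(0,i)}\in\{0,1\}.
\]
We choose the signs on level $0$ so as to control
\[
D_t=40\|\bs_t\|-n_0-\sum_{i\le y_0}\epsilon_{(0,i)} .
\]
By~\eqref{eq:margin}, $\|\bs_{t+1}\|^2=\|\bs_t\|^2+2a$. So $40\|\bs_t\|$ increases, by at most $40a/\|\bs_0\|\le1/(2Y)$ per move. Every sweep of a level $j\ge1$ contains a move of level $0$. A stretch of the walk with no move of level $0$ therefore has fewer than $2Y_j$ moves of each level $j\geq1$, and fewer than $2Y$ in all. It follows that $40\|\bs_t\|$ grows by at most $1$ over such a stretch together with the move that follows it.

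At each move of level $0$, take the new sign to be $+1$ if $D_t$, computed without this sign, is non-negative, and $-1$ otherwise. We have $D_0\in[-1,0]$. By induction, $D_t\in[-1,1]$ just after each move of level $0$, and $D_t\in[-1,2]$ at all times. Therefore
\begin{equation}\label{eq:count}
\bigl|40\|\bs_t\|-n_t\bigr|\le2\qquad(0\le t\le T).
\end{equation}

\emph{The misplaced indices.} Let $t<T$ and $\z_t=\bmu(\cS_t)=\bs_t/n_t$. By~\eqref{eq:count}, $\|\z_t\|<0.1$, so no anchor is misplaced. For an edge $e$,
\[
\frac{n_t}2\bigl(w^2-\|\x_e-\z_t\|^2\bigr)=\x_e^\T\bs_t+\frac{n_t^2-1600\|\bs_t\|^2}{3200\,n_t},
\]
and the last term is at most $1/400$ in absolute value by~\eqref{eq:count}. By Definition~\ref{def:mis}, $e$ is misplaced exactly when
\[
\pm\frac{n_t}2\bigl(w^2-\|\x_e-\z_t\|^2\bigr)+\frac{\eta w^2}2\ge0,
\]
with the plus sign if $e\notin\cS_t$ and the minus sign if $e\in\cS_t$. By~\eqref{eq:sign}, the left-hand side differs from $\bu_e^\T\bs_t+\eta/2$ by at most $1/400+1/6400<\theta$. By~\eqref{eq:margin}, it is strictly positive for the next edge of the walk and strictly negative for all others.

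If $\eta=0$, these strict inequalities give $\cI(\z)=\cS_{t+1}$ for all $\z$ near $\z_t$. Also $\z_{t+1}\ne\z_t$, because the point added or removed has norm one and so differs from $\z_t$. By Lemma~\ref{lem:major}, $f$ has a non-zero gradient at $\z_t$.
\end{proof}

It remains to choose the parameters. Each level loses a constant factor, but the square root in~\eqref{eq:ell} keeps these losses from accumulating.

\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $M_0$ with the following property. For all $M\ge M_0$, $k\ge1$, $d\ge6k+4$, $w>0$ and $\eta\in[0,1/2]$, there are $M$ points in $\R^d$ and a starting point among them from which \textbf{every} corrective method with tolerance $\eta$ makes at least
\[
c\,M^{2-2^{1-k}}
\]
corrections. For $\eta=0$, it makes this many before its mean first reaches a local minimum of $f$. In particular, $cM^2/2$ corrections are necessary whenever $d\ge6\log_2\log_2M+16$.
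\end{theorem}
\begin{proof}
Let $L$ be an even integer exceeding a suitable absolute constant, and suppose first that $2^{k-1}\le2\log_2L$. Put $L_j=2^{j-k}L$, so that $L_j\ge L/(2\log_2L)$ for $j\ge1$. Choose $\ell_1=L$, $q_1=1$, and
\[
\ell_j=2\bigl\lceil200\sqrt{T_{j-1}}\bigr\rceil\quad(2\le j\le k+1),\qquad q_j=\bigl\lfloor L_j/\sqrt{T_{j-1}}\bigr\rfloor\quad(2\le j\le k).
\]
Then~\eqref{eq:ell} holds, and $T_1=3L+10\le L_1^2$. If $2\le j\le k$ and $T_{j-1}\le L_{j-1}^2$, then $q_j\ge2$, $Y_j\le1214L_j$, and
\[
\tfrac12L_j\sqrt{T_{j-1}}\ \le\ T_j\ \le\ 1214L_j+\tfrac12L_j^2\ \le\ L_j^2 .
\]
By induction these bounds hold for all $2\le j\le k$. In terms of $\lambda_j=16T_j/L_j^2$, the first one reads $\lambda_j\ge\sqrt{\lambda_{j-1}}$. Since $\lambda_1\ge1/L$, we obtain
\[
T_k\ge L^{2-2^{1-k}}/16 .
\]
Furthermore, $Y_0\le2T_k/T_1\le2L$, $Y_1\le4L$, $\sum_{j\ge2}Y_j\le2428L$, and $\ell_{k+1}\le402L$. So Proposition~\ref{prop:data} uses at most $CL$ points, for an absolute constant $C$.

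If $2^{k-1}>2\log_2L$, we use the smaller number of levels $1+\lceil\log_2\log_2L\rceil$, for which the walk has at least $L^2/32$ moves. In both cases it has $T\ge L^{2-2^{1-k}}/32$ moves.

Take the largest even $L$ with $CL\le M$. Embed the data in $\R^d$, rescale them to the bandwidth $w$, and add distant points to bring their number to $M$. Start at the data point $\bmu(\cS_0)$. Its window differs from $\cS_0$ only in misplaced indices, so it is $\cS_0$ or $\cS_1$. From there, only one correction is available at each step until $\cS_T$ is reached. At least $T-1$ corrections are thus needed, which proves the bound. The last statement is the case $k=1+\lceil\log_2\log_2M\rceil$.
\end{proof}

An iteration of Algorithm~\ref{alg:safe} makes at most two corrections, so Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to an absolute constant. With $\eta=0$, the lower bound also applies to plain Mean Shift and to the algorithm of~\cite{HFS}. It does not apply to methods outside Definition~\ref{def:mis}, such as those using line searches or restarts.

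\section{Lazy Mean Shift for Low-Dimensional Data}

Although the number of corrections cannot be reduced, their cost can. A short step only affects points near the boundary of the window, so the other points need not be examined. Similar uses of the triangle inequality are standard for $K$-means~\cite{Elkan,Hamerly}. By itself this gives no worst-case saving, since most of the data might lie near the boundary. We show that a crowded boundary always offers a large decrease of $f$.

In this section $M\ge2$, and we scale the data so that $w=1$. Define the shell
\[
\cB(\z,r)=\bigl\{i:\bigl|\|\x_i-\z\|-1\bigr|\le r\bigr\},
\]
and call it \emph{crowded} if it has at least $40d^{3/2}Mr$ elements. We count arithmetic operations, comparisons and square roots at unit cost.

\begin{lemma}\label{lem:probe}
Let $0<r\le1/2$ and $\alpha=5\sqrt d\,r$. If $\cB=\cB(\z,r)$ is crowded, there is a point $\z'$ with $\|\z'-\z\|=\alpha$ and $f(\z')\le f(\z)-M\alpha^2$. Given $\cB$, and the number and the sum of the points in $\cI(\z)\setminus\cB$, such a point can be found in $O(d|\cB|)$ operations.
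\end{lemma}
\begin{proof}
Obtain a function $g$ from $f$ by replacing the term of each $i\notin\cB$ with $\|\cdot-\x_i\|^2$ if $i\in\cI(\z)$, and with $1$ otherwise. Then $g\ge f$ and $g(\z)=f(\z)$. Let $\be_1,\dots,\be_d$ be the coordinate vectors. The $2d$ differences $g(\z\pm\alpha\be_l)-g(\z)$ can be computed from the given information in $O(d|\cB|)$ operations. We show that their average is at most $-M\alpha^2$.

Consider $g(\z+\alpha\be_l)+g(\z-\alpha\be_l)-2g(\z)$. An index $i\notin\cB$ contributes at most $2\alpha^2$. For $i\in\cB$, write $\bu=\z-\x_i$ and $\beta=\|\bu\|^2-1$, so that $\|\bu\|\ge1/2$ and $|\beta|\le5r/2$. The identity
\[
\min(\beta+t,0)+\min(\beta-t,0)-2\min(\beta,0)=-[\,|t|-|\beta|\,]_+
\]
shows that $i$ contributes at most $2\alpha^2-[2\alpha|u_l|-|\beta|]_+$. Moreover,
\[
\sum_{l=1}^d[2\alpha|u_l|-|\beta|]_+\ge\sum_{l=1}^d\frac{|u_l|}{\|\bu\|}\bigl(2\alpha|u_l|-|\beta|\bigr)\ge2\alpha\|\bu\|-\sqrt d\,|\beta|\ge\frac\alpha2 .
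\]
Since $|\cB|\ge8dM\alpha$, the $2d$ differences sum to at most $2dM\alpha^2-|\cB|\alpha/2\le-2dM\alpha^2$.
\end{proof}

We call the move from $\z$ to $\z'$ a \emph{probe}. Let $J=\lceil\log_2M\rceil$ and $r_j=2^{-j}$. For $1\le j\le J$, \emph{list} $j$ stores a center $\z_j$, the shell $\cB(\z_j,r_j)$, and the number and the sum of the points in $\cI(\z_j)\setminus\cB(\z_j,r_j)$. It is \emph{valid} if it exists and $\|\z-\z_j\|\le r_j/2$. List $0$ holds all indices, with number and sum zero, and is always valid.

By the triangle inequality, a valid list $j$ contains $\cB(\z,r_j/2)$, and every point outside it is on the same side of the window at $\z$ as at $\z_j$. One scan of a valid list $j$ therefore yields $|\cI(\z)|$ and $\bmu(\cI(\z))$, and suffices to build list $j+1$ with center $\z$. This leads to Algorithm~\ref{alg:lazy}.

\begin{algorithm}[t]
\caption{Lazy Epanechnikov Mean Shift iterates}
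\label{alg:lazy}
\begin{algorithmic}[1]
\STATE $\z\leftarrow\x_m$; only list $0$ exists
\LOOP
\WHILE{some list is not valid}
\STATE let $j$ be the smallest index of such a list
\STATE build list $j$ with center $\z$ by scanning list $j-1$
\STATE if its shell is crowded, move $\z$ by a probe and discard list $j$
\ENDWHILE
\STATE run one iteration of Algorithm~\ref{alg:safe} using the lists; stop if it returns
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:cost}
Algorithm~\ref{alg:lazy} terminates at a strict local minimum of $f$ after at most $N^2/(1-\eta)$ rounds of its outer loop and $O(d^{5/2}MN\log M)$ operations.
\end{theorem}
\begin{proof}
We first show that every update of $\z$ lowers $f$ by at least one eighth of its length. Write $n=|\cI(\z)|$. A plain step of length $\delta\ge1/n$ gains at least $n\delta^2\ge\delta$, by~\eqref{eq:plain}. A probe gains at least $M\alpha^2\ge\alpha$, because $r_J\ge1/(2M)$. In a safeguard step we have $\|\x_i-\bmu(\cS)\|\le2$, so its length is at most $1/n+2/|\cS'|\le4/|\cS'|$, while it gains at least $1/(2|\cS'|)$ by~\eqref{eq:safe}. By~\eqref{eq:range}, the whole path of $\z$ has length at most $8N$.

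Between two consecutive builds of list $j$, the point $\z$ travels more than $r_j/2$, either by drifting away from the center or by a probe. So list $j$ is built at most $1+16N/r_j$ times. No list that is kept is crowded, so a build of list $j$ costs $O(d^{5/2}Mr_j)$, including a possible probe. Summing over $j$, there are $O(MN)$ builds, with total cost $O(d^{5/2}MN\log M)$.

Probes only lower $f$, so the proof of Theorem~\ref{thm:upper} still bounds the number of rounds and shows that the output is a strict local minimum. Checking the validity of all lists costs $O(d\log M)$ per build or round, which is $O(dMN\log M)$ in total.

In a round, we obtain $n$ and $\bmu(\cS)$ from list $J$, which has $O(d^{3/2})$ elements. If $\|\bmu(\cS)-\z\|<1/n$, then every misplaced index lies in $\cB(\z,2/n)$. For $n\ge8$ we find these indices by scanning the list with $4/n\le r_j<8/n$, and for $n<8$ by scanning list $0$. So the iteration costs $O(d^{5/2}M/n)$. Unless it is the last, it lowers $f$ by at least $1/(4n)$. By~\eqref{eq:range}, these costs sum to $O(d^{5/2}MN)$.
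\end{proof}

In any fixed dimension, the entire run thus costs no more than $O(N\log M)$ plain Mean Shift steps.

\section{Conclusion}

We have determined the order of the number of corrections that Epanechnikov Mean Shift needs to reach an exact mode under the best update rule. A single-point safeguard guarantees at most $M^2$ iterations on every input, and no corrective method avoids $\Omega(M^2)$, already in dimension $O(\log\log M)$. In fixed dimension, a lazy variant needs only $O(M^2\log M)$ operations altogether. The upper bounds concern the modified iterates, which may end at a different mode than the plain ones. For fixed $d$, our bounds place the optimal exponent between $2-2^{-\Omega(d)}$ and $2$, and we have not determined its exact value.

\end{document}
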